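# Sharp Risk Bounds for Semi-supervised Batch Learning From Logged Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A log of bandit interactions may contain $n$ samples with feedback and $m$ samples whose feedback is missing. For this setting, Aminian et al. (2022) bound the true risk of a policy by its inverse propensity score (IPS) estimate, truncated at level $\nu$, plus a penalty. The variance factor of the penalty is of order $1+\sqrt M/\nu$, where $M$ is the smaller KL divergence between the policy and the logging policy. We replace this theorem by an optimal one. The factor drops to order $1+M/\nu$, and to order $1+\mathrm{KL}/(\nu\log(1/\nu))$ for the forward divergence. The sample size $n$ rises to $n+m$ when $m\le n$, and to $4nm/(n+m)$ when $m\ge n$. In the limit of large $n$ and small $\nu$, we match the variance and the effective sample size, constants included, by a lower bound for all confidence bounds computed from the log. In particular, bounds that ignore the missing-feedback samples, such as logarithmic smoothing and betting, are strictly worse in the worst case. We also determine, up to universal constants, the smallest valid finite-sample penalty for the original estimator.

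## 1 Introduction

Counterfactual risk minimization selects a policy by minimizing an upper confidence bound on its risk (Swaminathan and Joachims, 2015). The bound is computed from a log of contexts, actions, propensity scores and costs. The cost is often the hardest entry to obtain: a clinic records every prescription, but it follows up only some of its patients.

Aminian et al. (2022) call learning from such a log semi-supervised batch learning. Their main result, Theorem 4.3 of that paper, states that for costs in $[-1,0]$, with probability at least $1-\delta$,

$$
R(\pi)\le \hat R_\nu(\pi,S)+\frac{2\log(1/\delta)}{3\nu n}+\sqrt{\frac{(\nu^{-1}\sqrt{2M}+2)\log(1/\delta)}{n}}. \tag{1}
$$

Here $\hat R_\nu$ is the truncated IPS estimator and $M=\min\{\mathrm{KL}(\pi\|\pi_0),\mathrm{KL}(\pi_0\|\pi)\}$. The penalty involves no feedback, which motivates estimating it from the missing-feedback samples. Their number $m$, however, does not appear in (1), and no lower bound accompanies the theorem.

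This paper determines how the penalty should depend on the divergence and on $m$. Our contributions are the following.

- We prove a risk bound that is strictly tighter than (1) for all parameter values, already at $m=0$, and whose width decreases with $m$ (Theorem 4.2).
- We find the exact asymptotic minimax constant over all valid bounds, for each direction of the KL divergence (Theorem 4.3). In the worst case, the first $n$ missing-feedback samples are worth as much as samples with feedback. An unlimited supply multiplies the sample size by exactly four.
- We determine the finite-sample order of the best penalty that can replace the one in (1), and of the best bound of any form (Theorem 4.4).
- We derive fully empirical versions and a regret guarantee (Section 5).

## 2 Related Works

**Divergences and Importance Weighting:** Cortes et al. (2010) control the variance of IPS by the chi-square divergence, and Ma et al. (2019) use the reverse KL divergence as a surrogate for it. Sason and Verdú (2016) compare $f$-divergences when the density ratio is bounded. Proposition 4.1(ii) applies their pointwise argument after truncation.

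Chatterjee and Diaconis (2018) relate the sample size of importance sampling to the KL divergence. Block and Shetty (2026) treat general $f$-divergences by bounding the tail of the density ratio and integrating it. We use that step in Theorem 4.4. Part (b) of that theorem is a confidence-bound counterpart of their rates and of those of Ma et al. (2022).

**Pessimistic Bounds:** The leading empirical bounds for unbounded weights use implicit exploration (Gabbianelli et al., 2024), logarithmic smoothing (Sakhi et al., 2024) or betting (Ryu et al., 2025). They need feedback for every sample they use, so our lower bound with $m=0$ applies to each of them.

**Control Variates:** Subtracting a baseline from the cost reduces variance when the mean of the weights is known (Karampatziakis et al., 2021; Gupta et al., 2024; Jeunen and Gupta, 2026). The closest work is Sakhi et al. (2023), where the baseline $1/2$ divides the second-moment term of truncated IPS by four. Their bound evaluates the logging policy at every action. We have only the logged propensities, and we assume no overlap. Our lower bound shows that the factor four must then be paid for with missing-feedback samples.

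**Semi-supervised Inference:** Our estimator is a difference estimator for two-phase sampling (Cochran, 1977). The same device underlies semi-supervised mean estimation (Zhang et al., 2019) and prediction-powered inference (Angelopoulos et al., 2023a). The tuning in Section 5 follows Angelopoulos et al. (2023b). What we add is the minimax coefficient and a proof that no other use of the log does better.

## 3 Preliminaries

**Notations:** We write $B=1/\nu$, $L=\log(1/\delta)$ and $N=n+m$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. We denote the smallest median by $\operatorname{med}$, the binary entropy by $h_b$ and the binary KL divergence by $\mathrm{kl}$.

**Divergence Measures:** Let
$$
K=\mathbb E_{P_X}\mathrm{KL}\big(\pi(\cdot|X)\|\pi_0(\cdot|X)\big),\qquad K'=\mathbb E_{P_X}\mathrm{KL}\big(\pi_0(\cdot|X)\|\pi(\cdot|X)\big),\qquad M=\min(K,K').
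$$

**Problem Formulation:** There are $k$ actions. An *instance* consists of a context distribution $P_X$, a logging policy $\pi_0$, a target policy $\pi$ and a cost function $c$ with values in $[-1,0]$. The true risk is $R(\pi)=\mathbb E_{P_X\otimes\pi}[c]$.

We observe $S=(x_i,a_i,p_i,c_i)_{i=1}^n$ and $S_u=(x_j,a_j,p_j)_{j=1}^m$. All $N$ context-action pairs are drawn independently from $P_X\otimes\pi_0$, and $p=\pi_0(a|x)$. Unmarked expectations refer to this distribution. Define
$$
w=\frac{\pi(a|x)}{\pi_0(a|x)},\qquad w_\nu=\frac{\pi(a|x)}{\max(\nu,\pi_0(a|x))},\qquad \hat R_\nu(\pi,S)=\frac1n\sum_S w_\nu c,\qquad R_\nu(\pi)=\mathbb E[w_\nu c].
$$
We always have $w_\nu\le\min(w,B)$, $\mathbb Ew\le1$ and $R\le R_\nu$. An instance is *covered* if $\pi_0(a|x)\ge\nu$ whenever $\pi(a|x)>0$. In that case $R=R_\nu$. Our risk bounds do not assume coverage.

## 4 Bounds on True Risk of IPS Estimator

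We first bound $\sigma^2=\mathbb E[w_\nu^2]$. Proofs for this section are in App. B.

Let $t_0\approx1.256$ be the positive root of $e^t=1+2t$. The least concave majorant of $(1-e^{-t})^2$ on $[0,\infty)$ is
$$
\Gamma(t)=\begin{cases}t\,(1-e^{-t_0})^2/t_0\approx0.407\,t,& t\le t_0,\\ (1-e^{-t})^2,& t\ge t_0.\end{cases}
$$

**Proposition 4.1.** *Every instance satisfies the following bounds.*

*(i) $\sigma^2\le1+\tau+B\tau^2$, where $\tau=\min(1-\nu,\sqrt{M/2})$.*

*(ii) If $\nu<1$, then $\displaystyle\sigma^2\le1+\frac{(B-1)^2}{B\log B-B+1}\,K$.*

*(iii) If $\nu\le1/4$, then $\displaystyle\sigma^2\le\sqrt B+B\,\Gamma\Big(\frac{K'+h_b(\sqrt\nu)}{1-\sqrt\nu}\Big)$.*

To use the missing-feedback samples, define
$$
\hat R^\beta_\nu(\pi)=\frac1n\sum_S w_\nu\,(c+\beta)-\frac\beta m\sum_{S_u}w_\nu .
$$
Its mean is $R_\nu(\pi)$ for every $\beta$. Set
$$
\beta_*=\min\Big(\frac mN,\frac12\Big),\qquad n_0=n+\min(m,n),\qquad n_*=\begin{cases}n+m,& m\le n,\\[2pt] \dfrac{4nm}{n+m},& m\ge n,\end{cases}
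$$
and write $\hat R_\nu(\pi,S,S_u)=\hat R_\nu^{\beta_*}(\pi)$. When $m=0$, terms with $m$ in the denominator are omitted, and the estimator is $\hat R_\nu(\pi,S)$.

**Theorem 4.2.** *Let $n\ge1$, $m\ge0$, $\nu\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
R(\pi)\le\hat R_\nu(\pi,S,S_u)+\frac{L}{3\nu n_0}+\sqrt{\frac{2\sigma^2L}{n_*}}, \tag{2}
$$
*where $\sigma^2$ may be replaced by any bound from Proposition 4.1. The same width bounds $\hat R_\nu(\pi,S,S_u)-R_\nu(\pi)$ with probability at least $1-\delta$.*

Since $\tau\le1-\nu$, we have $\tau+B\tau^2\le B\tau\le B\sqrt{M/2}$. Hence (2) with bound (i) is always strictly narrower than (1), and at $m=0$ the two concern the same estimator.

For example, take $\nu=10^{-3}$, $M=K=0.1$, $n=10^6$ and $\delta=0.05$. The width in (1) is $0.0387$. With bound (ii), the width in (2) is $0.0114$ at $m=0$ and $0.0063$ at $m=4n$.

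We now show that Theorem 4.2 is optimal. Fix $k\ge3$, the context space $\{0,1\}\times[0,1)$ and a radius $D>0$. Let $\mathcal C$ be one of the classes of instances
$$
\mathcal C_F=\{K\le D\},\qquad \mathcal C_R=\{K'\le D\},\qquad \mathcal C_M=\{M\le D\}.
$$
A *procedure* is a measurable function $U$ of $(S,S_u)$. It may depend on $\pi$, $P_X$, $\nu$, $D$ and $\delta$, but it sees $\pi_0$ and $c$ only through the data. It is *valid* if $\Pr(R(\pi)\le U)\ge1-\delta$ on every instance of $\mathcal C$, as (1) is. We measure its tightness on covered instances, where truncation causes no bias:
$$
\mathcal E(n,m)=\inf_{U\text{ valid}}\ \sup_{\text{covered instances in }\mathcal C}\operatorname{med}\big(U-R(\pi)\big).
$$

**Theorem 4.3.** *Fix $D>0$ and $\delta\in(0,1/2)$. Let $v_\nu=D/(\nu\log(1/\nu))$ for $\mathcal C_F$, and $v_\nu=\Gamma(D)/\nu$ for $\mathcal C_R$ and $\mathcal C_M$. For every sequence $m=m(n)$,*
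$$
\lim_{\nu\to0}\,\liminf_{n\to\infty}\sqrt{\frac{n_*}{v_\nu}}\;\mathcal E(n,m)=\lim_{\nu\to0}\,\limsup_{n\to\infty}\sqrt{\frac{n_*}{v_\nu}}\;\mathcal E(n,m)=z_\delta .
$$
*The limit is attained by adding a deterministic penalty to $\hat R_\nu(\pi,S,S_u)$.*

Thus $n_*$ and the leading constants in Proposition 4.1(ii) and (iii) cannot be improved. In this limit, the only slack in (2) is the usual gap between $\sqrt{2L}$ and $z_\delta$.

A bound that ignores $S_u$ is a procedure for $m=0$. Its worst-case excess is therefore larger than the optimum by a factor of at least $\sqrt{n_*/n}$ in this limit. This holds for logarithmic smoothing and betting under any tuning. At $\delta=0.05$ we have $2L/z_\delta^2<8/3$, so for $m\ge2n$ even the explicit bound (2) beats all such bounds.

We next turn to finite samples. Let $\Delta$ be the smallest penalty that can stand in (1):
$$
\Delta=\inf\big\{t:\ \Pr\big(R(\pi)>\hat R_\nu(\pi,S)+t\big)\le\delta\ \text{ on every instance of }\mathcal C\big\}.
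$$
For $u\ge4$, put $\varepsilon(u)=\min(1,D/\log u)$ for $\mathcal C_F$, and $\varepsilon(u)=\min(1,D)$ for $\mathcal C_R$ and $\mathcal C_M$. Let $W_t$ be the largest $u\in[4,B]$ with $n\varepsilon(u)/u\ge t$. If there is no such $u$, let $W_t=4$.

**Theorem 4.4.** *Let $0<\nu\le1/4$, $D>0$ and $e^{-n}\le\delta\le1/50$.*

*(a) With $W=W_\delta$ and $\varepsilon=\varepsilon(W)$,*
$$
\Delta\asymp\sqrt{\frac Ln}+\sqrt{\frac{\varepsilon WL}{n}}+\frac{WL}{n\log\big(e+WL/(n\varepsilon)\big)} .
$$
*This also holds for the untruncated estimator, where $\nu=0$ and $B=\infty$.*

*(b) With $W=W_L$ and $\varepsilon=\varepsilon(W)$, for every $m\ge0$,*
$$
\mathcal E(n,m)\asymp\sqrt{\frac Ln}+\sqrt{\frac{\varepsilon WL}{n}} .
$$

When $n\nu\,\varepsilon(B)\ge L$, part (b) shows that (2) is within a universal constant of the best procedure. Part (a) shows that the optimal penalty stays finite as $\nu\to0$, although (1) diverges. At $\nu=0$, it is of order $\sqrt{L/n}+\min(1,D)/\delta$ on $\mathcal C_M$.

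## 5 Semi-supervised Batch Learning via Feedback Free Regularization

For learning, the divergences need not be known or estimated. The quantity $\sigma^2(\pi)$ that they control has the unbiased, feedback-free estimator $\hat\sigma^2(\pi)=N^{-1}\sum_{S\cup S_u}w_\nu^2$. Proofs for this section are in App. C.

**Proposition 5.1.** *Let $\Pi$ be a finite class of policies, let $L_\Pi=\log(4|\Pi|/\delta)$, and define*
$$
\hat J(\pi)=\hat R_\nu(\pi,S,S_u)+\hat\sigma(\pi)\sqrt{2L_\Pi/n_*}.
$$
*With probability at least $1-\delta$, we have $R(\pi)\le\hat J(\pi)+7L_\Pi/(3\nu n_0)$ for all $\pi\in\Pi$, and every minimizer $\hat\pi$ of $\hat J$ satisfies*
$$
R(\hat\pi)\le\min_{\pi\in\Pi}\Big\{R_\nu(\pi)+2\sigma(\pi)\sqrt{2L_\Pi/n_*}\Big\}+\frac{4L_\Pi}{\nu n_0}.
$$

By Proposition 4.1, the variance term of this guarantee depends only on the divergence of the comparator from $\pi_0$.

The coefficient $\beta_*$ is chosen for the worst case. Another value can be better on a given instance, for example when most costs are zero. The next bound adapts to this.

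**Proposition 5.2.** *Let $n,m\ge2$, and fix $\beta\in[0,m/N]$ and $\delta,\delta'\in(0,1)$. Let $\hat V_1$ be the unbiased sample variance of $w_\nu(c+\beta)$ on $S$, and $\hat V_2$ that of $w_\nu$ on $S_u$. With probability at least $1-\delta-\delta'$,*
$$
R(\pi)\le\hat R^\beta_\nu(\pi)+\sqrt{2L\Big(\frac{\hat V_1}n+\frac{\beta^2\hat V_2}m\Big)}+\frac{L/3+4\sqrt{L\log(2/\delta')}}{\nu n}.
$$

Consider a fixed covered instance, with $m/n$ fixed and positive and $\delta'=\delta/n$. The width is then $\sqrt{2LV_\beta/n}$ to first order, where
$$
V_\beta=\operatorname{Var}(wc)-2\beta\operatorname{Cov}(w,w|c|)+\beta^2(N/m)\operatorname{Var}(w).
$$
For comparison, expand the logarithmic smoothing bound of Sakhi et al. (2024) in its parameter $\lambda\propto n^{-1/2}$. Its first-order width is $\lambda V_0/2+L/(\lambda n)\ge\sqrt{2LV_0/n}$.

With the best $\beta$, our bound is therefore never wider to first order. It is strictly narrower whenever $\operatorname{Cov}(w,w|c|)>0$. Choosing $\beta$ on $\lceil\sqrt n\rceil$ held-out samples preserves both validity and the first-order width.

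## 6 Conclusion and Future Works

We obtained the optimal form of the KL-based bound on the true risk, together with the worst-case value of a missing-feedback sample.

The exact constant is proved in an iterated limit. At fixed $n$ and $\nu$, our bounds match up to universal factors, and the exact constant there remains open. Theorem 4.3 also relies on the log revealing only the propensity of the chosen action, which is why it needs three actions. Estimated propensities and feedback that is not missing at random are natural next cases.

## Appendix A: Preliminaries

**Lemma A.1** (Bennett and Bernstein; Boucheron et al., 2013, Theorems 2.9 and 2.10). *Let $Y_i\le b$ be independent, with $\sum_i\mathbb EY_i^2\le v$. Put $\Sigma=\sum_i(Y_i-\mathbb EY_i)$ and $h(u)=(1+u)\log(1+u)-u$. Then, for $t,L>0$,*
$$
\Pr(\Sigma>t)\le e^{-(v/b^2)h(bt/v)},\qquad \Pr\big(\Sigma>\sqrt{2vL}+bL/3\big)\le e^{-L}.
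$$

The second inequality extends to $b=0$ by taking a limit.

The next lemma is a converse for binomial variables. Define the increasing function
$$
\Psi(\lambda)=\sqrt{\lambda L}+\frac{L}{\log(e+L/\lambda)}.
$$

**Lemma A.2.** *Let $e^{-n}\le\delta\le1/50$, $q\le1/2$ and $\lambda=nq\ge2\delta$. For a universal constant $c_0>0$,*
$$
\Pr\big(\mathrm{Bin}(n,q)-\lambda\ge c_0\Psi(\lambda)\big)>\delta .
$$

*Proof.* We first show that a binomial variable $Y$ with success probability $q$ and mean $a$ satisfies
$$
\Pr\big(Y-a\ge\max(1,\sqrt a)/53\big)\ge\min(1/44,\,3a/4). \tag{3}
$$
If $a\le1/2$, this follows from $\Pr(Y\ge1)\ge1-e^{-a}\ge3a/4$.

If $a>1/2$, the variance satisfies $v\ge a/2>1/4$, and the fourth central moment is at most $v+3v^2\le7v^2$. Hölder's inequality gives $\mathbb E(Y-a)_+=\frac12\mathbb E|Y-a|\ge\sqrt{v/28}$. By the Paley–Zygmund inequality, $Y-a\ge\frac15\sqrt{v/28}$ with probability at least $(4/5)^2/28>1/44$. Since $v\ge\max(1,a)/4$, this proves (3).

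Now let $g=\log(e+L/\lambda)$ and $j=\max(1,\lfloor L/(5g)\rfloor)\le n$. Split the trials into $j$ blocks of nearly equal size. Each block has mean at least $\lambda/(2j)$. Consider the event that the deviation in (3) occurs in every block.

- If $j=1$, its probability is at least $\min(1/44,3\delta/2)>\delta$.
- If $j\ge2$, then $j\le L$, so each block succeeds with probability at least $e^{-g}/44>e^{-5g}$. The event has probability greater than $e^{-5gj}\ge\delta$.

On this event the total deviation is at least $\max(j,\sqrt{j\lambda/2})/53$. We have $L/g\le10j$. Moreover, $\sqrt{\lambda L}\lesssim\sqrt{j\lambda}$ if $\lambda\ge L$, and $\sqrt{\lambda L}\lesssim L/g$ if $\lambda<L$. The deviation is therefore at least $c_0\Psi(\lambda)$. ∎

Our lower bounds use random costs and propensities. A *latent model* has contexts $X=(G,X')$, where $G\in\{0,1\}$ and $X'$ is an independent uniform variable. The policy $\pi$ depends only on $G$. The logging probabilities and the costs are functions of $(G,H)$, where $H$ is an unobserved uniform variable drawn afresh for each sample. Risks and divergences are averaged over $H$ as well. We use the same letter for a latent model and for the law of its data.

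The next lemma transfers lower bounds from latent models to instances. A rich context space plays a similar role in Wang et al. (2017).

**Lemma A.3.** *Let $P$ and $Q$ be latent models with the same $\pi$ and $P_X$, and with risks $R_P$ and $R_Q$. Suppose that both satisfy the divergence constraint of $\mathcal C$ and that $P$ is covered. If every event $E$ with $Q(E)\le\delta$ has $P(E)<1/2$, then $\mathcal E(n,m)\ge R_Q-R_P$.*

*Proof.* For an integer $J$ and a vector $\rho=(\rho_0,\dots,\rho_{J-1})\in[0,1)^J$, replace $H$ by the fractional part of $JX'+\rho_{\lfloor JX'\rfloor}$. This variable is uniform and independent of $G$. We therefore obtain instances $P_\rho,Q_\rho\in\mathcal C$ with risks $R_P,R_Q$, and $P_\rho$ is covered.

Draw $\rho$ uniformly. Given contexts whose $N$ indices $\lfloor JX'_i\rfloor$ are distinct, the substituted variables are independent and uniform. So the averages of $P_\rho$ and $Q_\rho$ over $\rho$ are within $N^2/J$ of $P$ and $Q$ in total variation.

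Let $U$ be valid and put $E=\{U<R_Q\}$. Then $Q_\rho(E)\le\delta$ for all $J$ and $\rho$. Hence $Q(E)\le\delta$, and so $P(E)<1/2$. For large $J$, some $\rho$ has $P_\rho(E)<1/2$. On that instance, $\operatorname{med}(U-R_P)\ge R_Q-R_P$. ∎

## Appendix B: Proofs and Details of Section 4

Let $\phi_F(u)=u\log u-u+1$ and $\phi_R(u)=u-1-\log u$. Both are nonnegative. We have $\mathbb E\phi_F(w)\le K$, because $\mathbb Ew=1$ when $K<\infty$. We also have $\mathbb E\phi_R(w)\le K'$, because $\mathbb Ew\le1$.

### B.1 Proof of Proposition 4.1

For a context $x$, write $\alpha_a=\pi(a|x)$, $p_a=\pi_0(a|x)$ and $p_a'=\max(p_a,\nu)$. Then $\mathbb E[w_\nu^2\mid x]\le\sum_a\alpha_a^2/p'_a$.

(i) Put $d_a=(\alpha_a-p_a')_+$ and $d=\sum_ad_a$. Considering the cases $\alpha_a\le p'_a$ and $\alpha_a>p'_a$ gives $\alpha_a^2/p'_a\le\alpha_a+d_a+Bd_a^2$. Hence $\mathbb E[w_\nu^2\mid x]\le1+d+Bd^2$.

We have $d\le1-\nu$, and $d$ is at most the total variation distance between the two policies at $x$. Pinsker's inequality, in either direction, gives $\mathbb Ed^2\le\tau^2$. Therefore $\mathbb Ed\le\tau$ as well.

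(ii) The ratio $\phi_F(u)/(u-1)^2=\int_0^1\frac{1-t}{1+t(u-1)}\,dt$ is decreasing in $u$. Let $\kappa=(B-1)^2/\phi_F(B)$ and $\bar w=\min(w,B)$. Then $(\bar w-1)^2\le\kappa\phi_F(\bar w)\le\kappa\phi_F(w)$, so
$$
\sigma^2\le\mathbb E\bar w^2=\mathbb E(\bar w-1)^2+2\mathbb E\bar w-1\le\kappa K+1 .
$$

(iii) Let $I=\{a:\alpha_a/p'_a>\sqrt B\}$, $\alpha=\sum_{a\in I}\alpha_a$ and $p=\sum_{a\in I}p_a$. Then $p\le\sqrt\nu\le1/2$ and $\sum_a\alpha_a^2/p'_a\le\sqrt B+B\alpha^2$. By data processing, the reverse divergence at $x$ satisfies
$$
K'_x\ge\mathrm{kl}(p\|\alpha)\ge(1-\sqrt\nu)\log\frac1{1-\alpha}-h_b(\sqrt\nu).
$$
Thus $\alpha^2\le\Gamma\big((K'_x+h_b(\sqrt\nu))/(1-\sqrt\nu)\big)$. Average over $x$ and use the concavity of $\Gamma$. ∎

### B.2 Proof of Theorem 4.2

Direct computation in the cases $m\le n$ and $m\ge n$ gives
$$
\frac1{n_*}=\frac{(1-\beta_*)^2}{n}+\frac{\beta_*^2}{m}=\max_{\mu\in[0,1]}\Big\{\frac{\mu^2}N+\frac{\mu(1-\mu)}n\Big\}. \tag{4}
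$$
The maximum is attained at $\mu_*=\min(1,N/(2m))\in[1/2,1]$. We use the first expression here and the second in the lower bound.

The estimator is a sum of $N$ independent terms. Since $\beta_*\le1/2$, we have $|c+\beta_*|\le1-\beta_*$. By (4), the second moments of the terms add up to at most $\sigma^2/n_*$.

Since $\beta_*/m\le(1-\beta_*)/n=1/n_0$, each term is at most $B/n_0$ in absolute value. Apply Lemma A.1 to the terms and to their negatives, and use $R\le R_\nu$. ∎

### B.3 Proof of Theorem 4.3

**Upper bound.** Parts (ii) and (iii) of Proposition 4.1 give a bound $\sigma^2\le\bar\sigma^2$ on $\mathcal C$, with $\bar\sigma^2/v_\nu\to1$ as $\nu\to0$. For $\mathcal C_M$ we take the larger of the two bounds.

Fix $\nu$ and let $T_n=\sqrt{n_*}\,(\hat R_\nu(\pi,S,S_u)-R_\nu)/\bar\sigma$. This is a centered sum of independent terms that are uniformly $O(n^{-1/2})$, and its variance is at most one. By Lindeberg's theorem, every sequence of instances has a subsequence along which $T_n$ converges to a centered normal law with variance in $[0,1]$. So for each $\gamma>0$,
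$$
\limsup_n\sup_{\mathcal C}\Pr(T_n<-z_\delta-\gamma)<\delta,\qquad \limsup_n\sup_{\mathcal C}\Pr(T_n>\gamma)<\tfrac12 .
$$
For large $n$, the procedure $\hat R_\nu(\pi,S,S_u)+(z_\delta+\gamma)\bar\sigma/\sqrt{n_*}$ is therefore valid. On covered instances its median excess is at most $(z_\delta+2\gamma)\bar\sigma/\sqrt{n_*}$. Let $\gamma\to0$.

**Lower bound.** We raise the risk in two ways at once. We worsen the cost of a rarely logged action, which only $S$ can detect. We also make that action nearly unavailable, and worthless, in a few contexts, which both datasets can detect. The propensities of the other actions are randomized so that they reveal almost nothing about the second change.

Fix $D'\in(0,D)$ and $z\in(0,z_\delta)$. Take $\nu$ sufficiently small and then let $n\to\infty$. Constants in $O(\cdot)$ may depend on $\nu$, $D'$ and $z$, but not on $m$.

*Step 1: the models.* Let $\Pr(G=1)=s$. When $G=0$, both policies choose action 1 and all costs vanish. When $G=1$, let $\pi=(\alpha,\frac{1-\alpha}2,\frac{1-\alpha}2)$, and let actions 2 and 3 have cost zero. Any further actions have probability zero under both policies.

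Put $\omega=\nu^{1/4}$ and $\zeta=1/n<\nu$. Let $T$ have the triangular density on $[-1,1]$. On $G=1$, the latent model $Q$ is a mixture of two components.

- With probability $1-\eta$, the logging policy is $\big(\nu,\ \frac{1-\nu}2+\omega T,\ \frac{1-\nu}2-\omega T\big)$. Action 1 has cost $-r$, where $r\sim\mathrm{Bernoulli}(\mu-\theta)$ is independent of $T$.
- With probability $\eta$, the logging policy is $\big(\zeta,\ \frac{1-\zeta}2+(\omega-\nu)T,\ \frac{1-\zeta}2-(\omega-\nu)T\big)$. Action 1 has cost zero.

The model $P$ is the case $\eta=\theta=0$. It is covered. We take $\mu=(1-\nu)\mu_*$, and Step 3 chooses $\eta,\theta=O(n^{-1/2})$.

For $\mathcal C_F$, take $\alpha=1$ and $s=D'/\log B$. Then $K=s[(1-\eta)\log B+\eta\log n]\to D'$, and $s\alpha^2B=D'B/\log B$.

For $\mathcal C_R$ and $\mathcal C_M$, take $t=\max(D',t_0)$, $s=D'/t$ and $\alpha=1-e^{-t}$. Then $s\alpha^2B=\Gamma(D')B$. As $\nu\to0$, the logging policies on $G=1$ converge uniformly to $(0,\frac12,\frac12)$, whose KL divergence to $\pi$ equals $t$. Since $\pi$ has full support on the three actions, $K'\to D'$ uniformly in $n$.

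In every case, both models satisfy the constraint of $\mathcal C$ for small $\nu$ and large $n$.

*Step 2: the likelihood ratio.* In the two components, the propensity of action 2, and likewise of action 3, has density $f_0=g_0/\omega^2$ and $f_1=g_1/(\omega-\nu)^2$ respectively, where
$$
g_0(p)=\big(\omega-|p-\tfrac{1-\nu}2|\big)_+,\qquad g_1(p)=\big(\omega-\nu-|p-\tfrac{1-\zeta}2|\big)_+ .
$$
We have $0\le g_0-g_1\le3\nu/2$ and $\nu\le\omega/2$. It follows that $|f_1-f_0|\le\min(3f_0,\,8\nu/\omega^2)$. On the support of $f_0$ we have $\int f_0^{-1/2}=4\omega^{3/2}$. Therefore
$$
\int\frac{(f_1-f_0)^2}{f_0}\le\sqrt3\,\Big(\frac{8\nu}{\omega^2}\Big)^{3/2}\cdot4\omega^{3/2}\lesssim\nu^{9/8}. \tag{5}
$$

Let $F=\{G=1,\,a=1,\,p=\nu\}$, so that $P(F)=s\nu$ for a single sample. Define
$$
\xi=-\mathbf 1_F+\Big(\frac{f_1(p)}{f_0(p)}-1\Big)\mathbf 1\{G=1,\,a\ne1\},\qquad \psi=\frac{\mu-r}{\mu(1-\mu)}\,\mathbf 1_F .
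$$
For one sample, the absolutely continuous part of $Q$ has density $1+Y$ with respect to $P$. Here $Y=\eta\xi$ for a sample in $S_u$, and $Y=\eta\xi+(1-\eta)\theta\psi$ for a sample in $S$.

Under $P$, the observation $(G=1,a,p)$ has density $s\,p\,f_0(p)$ for each $a\in\{2,3\}$. By (5), there is a universal constant $C$ such that, with $e_\nu=C\nu^{1/8}$,
$$
\mathbb E_P\xi=-s\zeta,\qquad s\nu\le\mathbb E_P\xi^2\le s\nu(1+e_\nu),\qquad \mathbb E_P\psi=\mathbb E_P[\xi\psi]=0,\qquad \mathbb E_P\psi^2=\frac{s\nu}{\mu(1-\mu)} .
$$

*Step 3: the perturbation.* Let $V=\mu^2/N+\mu(1-\mu)/n$. The function maximized in (4) is concave and vanishes at zero, so $V\ge(1-\nu)/n_*\ge(1-\nu)/(4n)$. Set
$$
\lambda=\frac{z}{\sqrt{s\nu V(1+e_\nu)}}=O(\sqrt n),\qquad \eta=\frac{\lambda\mu}N,\qquad \theta=\frac{\lambda\mu(1-\mu)}n .
$$
The difference of the risks is
$$
R_Q-R_P=s\alpha(\eta\mu+\theta-\eta\theta)=s\alpha\lambda V-O(1/n)\ge z\sqrt{\frac{1-\nu}{1+e_\nu}\cdot\frac{s\alpha^2B}{n_*}}-O(1/n). \tag{6}
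$$

*Step 4: testing.* By Steps 2 and 3, the $N$ independent variables $Y_i$ are uniformly $O(n^{-1/2})$ and satisfy
$$
\sum_i\mathbb E_PY_i=-N\eta s\zeta\to0,\qquad \frac{(1-\eta)^2z^2}{1+e_\nu}\le\sum_i\mathbb E_PY_i^2\le z^2 .
$$
Pass to any subsequence along which the last sum converges, say to $j^2\in(0,z^2]$. Under $P$, the sum $\sum_iY_i$ converges in law to $\mathcal N(0,j^2)$ by Lindeberg's theorem. The sum $\sum_iY_i^2$ converges to $j^2$ in probability, since its variance is $O(1/n)$. Hence $\Lambda=\sum_i\log(1+Y_i)$ converges in law to $\mathcal N(-j^2/2,j^2)$.

For any $b>0$ and any event $E$ with $Q(E)\le\delta$, the inequality $Q(E)\ge\mathbb E_P[e^\Lambda\mathbf 1_E]$ gives
$$
P(E)\le b\delta+\mathbb E_P(1-be^\Lambda)_+ .
$$
With $b=\exp(jz_\delta-j^2/2)$, the right side converges to $\Phi(j-z_\delta)\le\Phi(z-z_\delta)<1/2$.

The subsequence was arbitrary, so Lemma A.3 applies for all large $n$. Thus $\mathcal E(n,m)$ is at least the right side of (6). Let $n\to\infty$, then $\nu\to0$, and finally $D'\uparrow D$ and $z\uparrow z_\delta$. ∎

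### B.4 Proof of Theorem 4.4

Let $Z=w_\nu|c|$. Then $Z\le\min(w,B)$ and $\mathbb EZ\le-R(\pi)$. For $y\ge4$ we have $\phi_F(y)\ge\frac13y\log y\ge\frac y3$ and $\phi_R(y)\ge\frac y3$. Together with $\mathbb Ew\le1$, this gives on $\mathcal C$, for all $u\ge4$,
$$
u\Pr(Z>u)\le\mathbb E\big[w\mathbf 1\{w>u\}\big]\le3\varepsilon(u). \tag{7}
$$
For $4\le u\le W$ we have $\varepsilon(u)\le\varepsilon(W)(1+\log(W/u))$, and for $u\ge W$ we have $\varepsilon(u)\le\varepsilon(W)$. Hence
$$
\int_4^{6W}2u\Pr(Z>u)\,du\le6\int_4^{6W}\varepsilon(u)\,du\le42\,W\varepsilon(W). \tag{8}
$$

The function $\varepsilon(u)/u$ is continuous and decreasing. So $n\varepsilon(W_t)/W_t\le t$ if $W_t<B$, and $n\varepsilon(W_t)/W_t\ge t$ if $W_t>4$. When $W=4$, all terms in the theorem are $\lesssim\sqrt{L/n}$, because $L\le n$.

Both lower bounds use the following pair of policies. Let $\Pr(G=1)=\varepsilon$. When $G=0$, both policies choose action 1. When $G=1$, let
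$$
\pi=\big(\tfrac12,\tfrac12\big),\qquad \pi_0=\big(\tfrac2W,\,1-\tfrac2W\big). \tag{9}
$$
Only action 1 on $G=1$ carries a cost. The pair is covered. It satisfies $K\le\varepsilon\log W$ and $K'\le\varepsilon\log2$, so it meets the constraint of $\mathcal C$.

**Part (a), upper bound.** Put $\lambda=n\varepsilon/W$. The last two terms in (a) add up to $W\Psi(\lambda)/n$.

With probability at least $1-\delta/2$, no $Z_i$ exceeds $6W$. This is immediate if $W=B$. Otherwise, (7) gives $n\Pr(Z>6W)\le\lambda/2\le\delta/2$.

Write $\min(Z,6W)=\min(Z,4)+Y$, where $0\le Y\le6W$. By (8), $\mathbb EY^2\le42W\varepsilon$. Put $L'=\log(4/\delta)\le2L$. Each of the following holds with probability at least $1-\delta/4$.

- By Hoeffding's inequality, the sample mean of $\min(Z,4)$ exceeds its expectation by at most $4\sqrt{L'/(2n)}$.
- By Lemma A.1 with $b=7W$ and $v=b^2\lambda$, the sample mean of $Y$ exceeds its expectation by at most $7W\lambda\,h^{-1}(L'/\lambda)/n$.

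Since $h^{-1}(y)\lesssim\sqrt y+y/\log(e+y)$, the second deviation is $\lesssim W\Psi(\lambda)/n$. The claim follows from $\mathbb E\min(Z,6W)\le-R(\pi)$.

**Part (a), lower bound.** First let both policies always choose action 1, with cost $-G$ and $\Pr(G=1)=1/2$. Lemma A.2 with $q=1/2$ gives $\Delta\gtrsim\sqrt{L/n}$.

If $W>4$, use (9) with cost $-1$, and put $q=2\varepsilon/W\le1/2$. Then $R(\pi)-\hat R_\nu(\pi,S)$ has the law of $\frac W{4n}(\mathrm{Bin}(n,q)-nq)$, and $nq=2\lambda\ge2\delta$. Lemma A.2 gives $\Delta\gtrsim W\Psi(\lambda)/n$.

**Part (b), upper bound.** By (8), $\mathbb E\min(Z,W)^2\le16+42W\varepsilon$. Lemma A.1 shows that
$$
U=-\frac1n\sum_S\min(Z,W)+\sqrt{\frac{2(16+42W\varepsilon)L}n}+\frac{WL}{3n}
$$
is valid. If $W>4$, then $WL/n\le\varepsilon$, so $WL/n\le\sqrt{\varepsilon WL/n}$.

On a covered instance, the bias of the first term is $\mathbb E(Z-W)_+$. It vanishes if $W=B$. Otherwise $\varepsilon\le WL/n$, and (7) bounds the bias by $3\varepsilon\le3\sqrt{\varepsilon WL/n}$. A median differs from the mean by at most one standard deviation, which completes the upper bound.

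**Part (b), lower bound.** Suppose that $W>4$, and use (9). Let the cost be $-\mathrm{Bernoulli}(1/2)$ in the latent model $P$ and $-\mathrm{Bernoulli}(1/2-\theta)$ in $Q$, where $\theta=\frac15\sqrt{WL/(n\varepsilon)}\le\frac15$. The law of $S_u$ is the same in both models, so
$$
\mathrm{KL}(P\|Q)=\frac{2n\varepsilon}W\,\mathrm{kl}\big(\tfrac12\,\big\|\,\tfrac12-\theta\big)\le\frac{6n\varepsilon\theta^2}W=\frac{6L}{25}.
$$
An event with $Q(E)\le\delta$ and $P(E)\ge1/2$ would force $\mathrm{KL}(P\|Q)\ge L/2-\log2$. This exceeds $6L/25$, because $L\ge\log50$. Lemma A.3 therefore gives
$$
\mathcal E(n,m)\ge\frac{\varepsilon\theta}2=\frac1{10}\sqrt{\frac{\varepsilon WL}n}.
$$

Finally, let both policies always choose action 1, with the same two cost distributions and $\theta=\frac15\sqrt{L/n}$. The same argument gives $\mathcal E(n,m)\ge\frac15\sqrt{L/n}$. ∎

## Appendix C: Proofs and Details of Section 5

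*Proof of Proposition 5.1.* Fix $\pi$, and note that $\mathbb Ew_\nu^4\le B^2\sigma^2$. Apply Lemma A.1 to the terms $-w_\nu^2/N$ and to the terms $w_\nu^2/N$. Each of the inequalities
$$
\sigma^2-\hat\sigma^2\le B\sigma\sqrt{2L_\Pi/N},\qquad \hat\sigma^2-\sigma^2\le B\sigma\sqrt{2L_\Pi/N}+B^2L_\Pi/(3N)
$$
fails with probability at most $e^{-L_\Pi}$. They imply
$$
\sigma\le\hat\sigma+B\sqrt{2L_\Pi/N},\qquad \hat\sigma\le\sigma+B\sqrt{L_\Pi/(2N)}.
$$
Take a union bound over $\Pi$, over these two events, and over the two events of Theorem 4.2 at level $e^{-L_\Pi}$. Since $N\ge n_*\ge n_0$, we obtain for all $\pi\in\Pi$
$$
R(\pi)\le\hat J(\pi)+\frac{7BL_\Pi}{3n_0},\qquad \hat J(\pi)\le R_\nu(\pi)+2\sigma(\pi)\sqrt{\frac{2L_\Pi}{n_*}}+\frac{4BL_\Pi}{3n_0}.
$$
Combine the two inequalities with $\hat J(\hat\pi)\le\hat J(\pi)$. ∎

*Proof of Proposition 5.2.* Let $s^2=\operatorname{Var}\hat R_\nu^\beta(\pi)$ and $\hat s^2=\hat V_1/n+\beta^2\hat V_2/m$. Both $w_\nu(c+\beta)$ and $w_\nu$ range over intervals of length $B$, and $\beta/m\le1/n$. Lemma A.1, applied to the centered terms, gives with probability at least $1-\delta$
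$$
R(\pi)\le\hat R^\beta_\nu(\pi)+s\sqrt{2L}+\frac{BL}{3n}.
$$

We now use Theorem 10 of Maurer and Pontil (2009). For $l\ge2$ i.i.d. variables in $[0,1]$, it states that the standard deviation exceeds the sample standard deviation by more than $\sqrt{2L'/(l-1)}$ with probability at most $e^{-L'}$. Apply it to both datasets with $L'=\log(2/\delta')$. By the triangle inequality in $\mathbb R^2$, with probability at least $1-\delta'$,
$$
s\le\hat s+B\sqrt{2L'}\Big(\frac1{n(n-1)}+\frac{\beta^2}{m(m-1)}\Big)^{1/2}\le\hat s+\frac{2B\sqrt{2L'}}n .
$$
Substituting this into the previous display proves the claim. ∎
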